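# SHORT PROOFS OF CONVERGENCE AND VERTEX SELECTION FOR SOFTMAX EXTRAGRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Softmax logits turn a bilinear zero-sum game into a nonconvex–nonconcave problem. Anonymous (2026) showed that the high-resolution extragradient flow under symmetric self-play still converges globally if the game has an interior equilibrium or satisfies *flat dominance*. In the second case, almost every trajectory whose policy converges selects a pure strategy. Those proofs use invariant manifolds, a blow-up of the simplex boundary, and asymptotic pseudotrajectories. We give short, self-contained proofs of both the ***global convergence*** and the ***implicit bias***, using elementary differential inequalities and Fubini's theorem. Under flat dominance, the proofs also triple the admissible range of step sizes and remove the hypothesis of policy convergence.

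## 1 INTRODUCTION

**Extragradient in Logit Space.** When mixed strategies are stored as logits, the convex–concave theory of extragradient no longer applies, and equilibria on the boundary of the simplex move to infinity. Anonymous (2026), hereafter [A], analyzes the resulting flow in skew-symmetric games. Its main result has two halves: global convergence (Theorems 3.1–3.2 there) and selection of a pure equilibrium (Theorems 4.1–4.3).

**Existing Proofs.** For interior equilibria, [A] combines LaSalle's principle with an asymptotic-phase theorem for normally attracting manifolds. For selection, it blows up the boundary, identifies limit sets through asymptotic pseudotrajectories, finds the boundary equilibria and their spectra, and applies the stable manifold theorem. Policy convergence is assumed, except in rank-one and $2\times2$ cases, and the latter needs planar index theory. We know of no other proofs. Appendix A discusses related work and the ideas we borrow.

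**Our Research Question and Results.** Our question is the following.

*Can convergence and selection be read directly from the logit equations?*

They can. We prove the five theorems just named at full strength, numbered as in [A], without invoking any of its lemmas.

**Global Convergence (Section 3).** The extragradient correction only reweights the payoff entries, and it does so symmetrically. For interior equilibria, we apply the potential of [A] at the *nearest* point of $\ker A$, which yields convergence and its rate together (**Theorem 3.1**). Under flat dominance, the signs of the reweighted entries suffice (**Theorem 3.2**).

**Implicit Bias (Section 4).** Every policy limit is an equilibrium (**Theorem 4.1**). Under flat dominance, almost every trajectory converges to a vertex (**Theorem 4.2**). The proof compares two trajectories through one quadratic form and never locates a mixed limit. The same form then shows that *every* policy converges (**Theorem 4.3**).

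**Notation.** We write $\Delta_S$ for the probability vectors supported in $S\subseteq[K]$, $\Delta_S^\circ$ for its relative interior, and $\Delta_K=\Delta_{[K]}$. The norm $\|\cdot\|$ is Euclidean and $\odot$ is the entrywise product. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $A$ and $\gamma$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 PROBLEM SETUP

**Symmetric Games.** Let $A\ne0$ be a skew-symmetric $K\times K$ matrix, and put $M:=\max_{k,r}|A_{kr}|$. A symmetric Nash equilibrium (SNE) is a $q\in\Delta_K$ with $Aq\ge0$. Equivalently, $\mathrm{DGap}(q):=\min_k(Aq)_k$ vanishes. Since $q^\top Aq=0$, an interior SNE lies in $\ker A$.

**Assumption 1 (Flat dominance).** *The actions split into nonempty sets $\mathcal I$ and $\mathcal L$ such that $A_{\mathcal I,\mathcal I}=0$ and all entries of $B:=A_{\mathcal L,\mathcal I}$ are positive.*

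Under this assumption, $b_-$ denotes the least entry of $B$, and $\rho:=\sum_{j\in\mathcal L}p_j$ is the dominated mass of a policy $p$.

**The Flow.** For $\theta\in\mathbb R^K$, set
$$Z:=\sum_k e^{\theta_k},\qquad p_k:=e^{\theta_k}/Z,\qquad u_k:=e^{-\theta_k},\qquad g:=p\odot Ap .$$
For a step size $\gamma>0$, the self-play form of the high-resolution extragradient ODE (Lu, 2022) is
$$\dot\theta=V(\theta):=-g+\tfrac\gamma2\,\mathrm Dg\,g, \tag{1}$$
where $\mathrm Dg$ is the Jacobian in $\theta$. We denote its time-$t$ map by $\varphi_t$.

## 3 GLOBAL CONVERGENCE OF THE FLOW

**Theorem 3.1 (Interior SNE ⇒ Logit Convergence).** *Suppose that an interior SNE exists, and let $\gamma>0$. Every trajectory has a limit $\theta^\infty\in\mathbb R^K$ with $Ap(\theta^\infty)=0$. Moreover, $\|\theta(t)-\theta^\infty\|\le Ce^{-\lambda t}$ for all $t\ge0$, where $C,\lambda>0$ depend on the trajectory.*

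*Proof Sketch.* Each positive vector in $\ker A$ gives a potential that bounds $E(t)=\int_t^\infty\|g\|^2$. Choosing the vector nearest to $e^{\theta(t)}$ gives $E\le-C\dot E$. The full proof is in Appendix C.1. □

**Theorem 3.2 (Flat Dominance ⇒ Nash Convergence).** *Under Assumption 1 and $0<\gamma<2/M$, every trajectory satisfies $\rho(t)=\Theta(t^{-1})$ and $-\mathrm{DGap}(p(t))=\Theta(t^{-1})$.*

*Proof Sketch.* If $\rho$ stayed away from zero, some $u_i$ would become negative. Once $\rho$ is small, $1/\rho$ grows linearly. The full proof is in Appendix C.2. □

**Remark 1 (Step sizes).** In [A], the flat-dominance results require $\gamma<2/(3M)$, and Theorem 4.1 requires $\gamma<2/\|A\|_2$. Our range $\gamma<2/M$ contains both.

## 4 IMPLICIT BIAS OF THE FLOW

### 4.1 Policy Limits

**Theorem 4.1.** *If $0<\gamma<2/M$ and $p(t)\to q$, then $q$ is an SNE.*

The proof is in Appendix D.1.

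### 4.2 Selection under Flat Dominance

**Theorem 4.2 (Vertex Selection a.e.).** *Under Assumption 1 and $0<\gamma<2/M$, each set*
$$\mathcal O_i:=\{\theta(0)\in\mathbb R^K:p(t)\to e_i\},\qquad i\in\mathcal I,$$
*is nonempty and open, and $\mathcal N:=\mathbb R^K\setminus\bigcup_{i\in\mathcal I}\mathcal O_i$ is Lebesgue-null.*

The version in [A] asserts nullity only for the part of $\mathcal N$ on which the policy converges.

*Proof Sketch.* A trajectory from $\mathcal N$ eventually stays in a convex region where several logits are within bounded distance of each other and far above the rest. There, two trajectories that initially differ by a transfer between two leading logits separate exponentially in a rescaled time. Hence at most one point on each such line can stay, and Fubini's theorem applies. The full proof is in Appendix D.2. □

The last theorem describes the exceptional trajectories. None of the preceding results depends on it.

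**Theorem 4.3 (Every Policy Converges).** *Under the same hypotheses, every trajectory satisfies $p(t)\to q^S$ for some nonempty $S\subseteq\mathcal I$, where $q^S$ is the unique minimizer on $\Delta_S^\circ$ of*
$$\Psi_S(x):=\frac1{|\mathcal L|}\sum_{j\in\mathcal L}\log\sum_{i\in S}B_{ji}x_i-\frac1{|S|}\sum_{i\in S}\log x_i .$$

The proof is in Appendix D.3. For $B=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ and $S=\{1,2\}$, put $z=x_1/x_2$. Then $e^{2\Psi_S}=acz+bd/z+ad+bc$, so every trajectory from the null set $\mathcal N$ has limit proportional to $(\sqrt{bd},\sqrt{ac},0,0)$. This recovers Theorem 4.3 of [A].

## 5 CONCLUSION

Interior convergence follows from the inequality $\dot E\le-cE$ for a tail integral. Vertex selection follows from the inequality $Q'\ge cQ$ for an indefinite quadratic form. We have not revisited the sharp boundary asymptotics, the rank-one selection rule, or the counterexamples of [A]. Whether the two inequalities extend to discrete extragradient is a natural next question.

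## A DETAILED COMPARISON WITH PRIOR WORK

**Ideas Taken from [A].** Logit conservation, the inverse weights $u_k$, the potential $q^\top u$ with its dissipation identity, and a clock running at speed comparable to $\rho$ all come from [A]. Our Lemma B.1(iii) condenses its Lemma E.3. Our proofs of Theorems 3.2 and 4.1 use its mechanisms, shortened by the reweighting identity (2). The points $q^S$ are its balanced equilibria, which correspond to scalings of $B_{\mathcal L,S}$ in the sense of Sinkhorn (1967). Inverse weights also appear in the single-agent analysis of Barzdukas et al. (2026).

**Error Bounds.** Applying a Fejér-type inequality at the nearest solution is a classical route to linear rates (Tseng, 1995; Bauschke & Borwein, 1996; Wei et al., 2021). Lazarsfeld et al. (2026) combine dissipation with an error bound for optimistic and extragradient FTRL, which are different dynamics from (1). Here this idea replaces LaSalle's principle, the proof of normal attraction, and the asymptotic-phase theorem.

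**Cone Conditions.** Comparing solutions through an indefinite quadratic form is also classical (Lewowicz, 1980; Smith, 1980; Zgliczyński, 2009). Pulling back a null set along countably many times is standard in saddle avoidance (Lee et al., 2016; Muşat & Boumal, 2026). What we add is the variance identity (8), which supplies such a form in the original logits. It replaces the blow-up, the limit-set theory, the spectral computation, the stable manifold theorem, and index theory.

## B KEY TECHNICAL LEMMA

**Lemma B.1 (Reweighting).** *Let $\gamma>0$ and $\omega_{kr}:=1-\frac\gamma2(g_k+g_r-2p^\top g)$.*

*(i) We have $|\omega_{kr}-1|\le\gamma M/2$ and*
$$\dot\theta_k=-\sum_rA_{kr}\omega_{kr}\,p_kp_r,\qquad \dot u_k=\frac1Z\sum_rA_{kr}\omega_{kr}\,p_r. \tag{2}$$

*(ii) Each $\varphi_t$ is a diffeomorphism of $\mathbb R^K$, and $\sum_k\theta_k$ is conserved.*

*(iii) There is no trajectory, index $i$ and $a>0$ such that $\dot u_i\le-a/Z$ for all large $t$.*

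*Proof.* (i) The derivative of $\log p_k$ in direction $g$ is $g_k-p^\top g$. Differentiating $g_k=\sum_rA_{kr}p_kp_r$ therefore gives
$$(\mathrm Dg\,g)_k=\sum_rA_{kr}p_kp_r\,(g_k+g_r-2p^\top g). \tag{3}$$
Together with $u_kp_k=1/Z$, this yields (2). Since $A_{kk}=0$, we have $|g_k|\le\sum_r|A_{kr}|p_kp_r\le Mp_k(1-p_k)\le M/4$, which gives the bound on $\omega$.

(ii) The field is smooth and bounded, and $A\odot\omega$ is skew-symmetric.

(iii) Otherwise $|\dot u_k|\le C/Z\le-(C/a)\dot u_i$ for all $k$ and large $t$. The right side is integrable because $u_i>0$, so all $u_k$ are bounded. The logits are then bounded below, and hence bounded by (ii). Thus $Z$ is bounded, and $\dot u_i\le-a/Z$ drives $u_i$ negative, a contradiction. □

## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 3.1

In this proof, constants may depend on the trajectory but not on $t$.

**Step 1: A family of potentials.** Let $q\in\ker A$ have positive entries, with any sum. Since $q^\top A=0$, the terms of $\omega_{kr}$ that do not depend on $k$ drop out of $q^\top\dot u$. Hence
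$$q^\top\dot u=-\frac\gamma{2Z}\sum_kq_kg_k(Ap)_k=-\frac\gamma2\sum_kq_ku_kg_k^2 .$$
Put $\psi(s):=s-1-\log s\ge0$ and $D_q(t):=\sum_k\psi(q_ku_k(t))$. By logit conservation, $D_q-q^\top u$ is constant. So $D_q$ is nonincreasing, and
$$\frac\gamma2\int_t^\infty\sum_kq_ku_kg_k^2\;\le\;D_q(t). \tag{4}$$
Take $q$ to be the interior SNE. As $\psi$ tends to infinity at $0$ and at $\infty$, the trajectory is bounded. Thus $u_k\asymp1$ and $Z\asymp1$, and $E(t):=\int_t^\infty\|g\|^2$ is finite by (4).

**Step 2: The nearest kernel vector.** Fix $t$, and now let $q$ be the orthogonal projection of $w:=(e^{\theta_k(t)})_k$ onto $\ker A$. The matrix $A$ is injective on $(\ker A)^\perp$, and $(Aw)_k=Z^2u_kg_k$. Therefore
$$|q_ku_k(t)-1|\le C\|w-q\|\le C\|Aw\|\le C_0\|g(t)\|.$$
If $C_0\|g(t)\|\le\frac12$, then $q_k\ge w_k/2\ge c$, so (4) applies to this $q$. Since $\psi(s)\le(s-1)^2/s$, we get $E(t)\le CD_q(t)\le C\|g(t)\|^2$. If $C_0\|g(t)\|>\frac12$, then $E(t)\le E(0)\le4C_0^2E(0)\|g(t)\|^2$. In both cases $E\le-C\dot E$, so $E(t)\le E(0)e^{-2\lambda t}$ for some $\lambda>0$.

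**Step 3: Finite length.** By (1), $\|\dot\theta\|\le C\|g\|$. Cauchy–Schwarz gives
$$\int_t^\infty\|\dot\theta\|=\sum_{n\ge0}\int_{t+n}^{t+n+1}\|\dot\theta\|\le C\sum_{n\ge0}E(t+n)^{1/2}\le Ce^{-\lambda t}.$$
So $\theta(t)$ converges to some $\theta^\infty$ at the stated rate. Finally, $E(0)<\infty$ forces $g(\theta^\infty)=0$, that is, $Ap(\theta^\infty)=0$. □

### C.2 Proof of Theorem 3.2

Since $\gamma<2/M$, we have $\omega_{kr}\asymp1$. Assumption 1 and (2) give, at every point of $\mathbb R^K$,
$$\dot\theta_i\asymp p_i\rho,\qquad-\dot u_i\asymp\rho/Z\qquad(i\in\mathcal I). \tag{5}$$
Lemma B.1(iii) then implies $\liminf_{t\to\infty}\rho(t)=0$.

For $j\in\mathcal L$, we have $-\dot\theta_j=p_j\big(\sum_{i\in\mathcal I}B_{ji}\omega_{ji}p_i+O(\rho)\big)$. So there is $\rho_0\in(0,\frac12]$ such that $-\dot\theta_j\asymp p_j$ whenever $\rho\le\rho_0$. In that region,
$$\frac d{dt}\log\frac{1-\rho}\rho=\sum_{i\in\mathcal I}\frac{p_i\dot\theta_i}{1-\rho}-\sum_{j\in\mathcal L}\frac{p_j\dot\theta_j}\rho\;\asymp\;\rho\sum_{i\in\mathcal I}p_i^2+\frac1\rho\sum_{j\in\mathcal L}p_j^2\;\asymp\;\rho ,$$
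which says that $\frac d{dt}(1/\rho)\asymp1$. The trajectory enters this region and cannot leave it, so $\rho=\Theta(t^{-1})$. Lastly, $(Ap)_k\ge-M\rho$ for all $k$, and $(Ap)_i\le-b_-\rho$ for $i\in\mathcal I$. Thus $-\mathrm{DGap}(p)\asymp\rho$. □

## D PROOFS FOR SECTION 4

### D.1 Proof of Theorem 4.1

The quantities $g$, $\omega$, $\mathrm Dg\,g$ and $V$ are polynomials in $p$, and we evaluate them at $q$. By (2), $Z\dot u\to v:=(A\odot\omega)q$, and Lemma B.1(iii) gives $v\ge0$. Skew-symmetry gives $q^\top v=0$, so $V=-q\odot v=0$. Thus $g=\frac\gamma2\mathrm Dg\,g$, and (3) yields $\|g\|_\infty\le\frac{\gamma M}2\|g\|_\infty$. Hence $g=0$, every $\omega_{kr}$ equals $1$, and $Aq=v\ge0$. □

### D.2 Proof of Theorem 4.2

**Step 1: Surviving actions and open basins.** By (5), the logits in $\mathcal I$ increase, and there is $\kappa>1$, depending only on $A$ and $\gamma$, such that
$$u_k-\kappa u_i\ \text{ is nondecreasing in }t\qquad(i,k\in\mathcal I). \tag{6}$$
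Given a trajectory, let $S:=\{i\in\mathcal I:\theta_i(t)\to\infty\}$. If $S$ were empty, $Z=(1-\rho)^{-1}\sum_{i\in\mathcal I}e^{\theta_i}$ would be bounded. Logit conservation would then make $\theta$ bounded, contradicting $\rho\to0$. So $S\ne\emptyset$, $Z\to\infty$, and $p_r\to0$ for every $r\notin S$.

Consider the nonempty open set $W_i:=\{\theta:u_k>\kappa u_i\text{ for all }k\in\mathcal I\setminus\{i\}\}$. If a trajectory meets $W_i$, then (6) keeps these $u_k$ away from zero, so $S=\{i\}$ and $p\to e_i$. Conversely, if $p\to e_i$, the trajectory enters $W_i$. Hence $\mathcal O_i=\bigcup_{t\ge0}\varphi_t^{-1}(W_i)$ is nonempty and open.

A trajectory from $\mathcal N$ must have $|S|\ge2$. For $i,k\in S$, the function in (6) tends to zero, so it is never positive. For every $\varepsilon\in(0,1]$, the trajectory therefore eventually stays in
$$U_{S,\varepsilon}:=\{\theta:\ p_i\le\kappa p_k\text{ and }p_r\le\varepsilon p_i\ \text{ for all }i,k\in S,\ r\notin S\}.$$
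This set is closed and convex, because its constraints are bounds on logit differences.

**Step 2: The field on $U_{S,\varepsilon}$.** Fix $S\subseteq\mathcal I$ with $|S|\ge2$. From now on, $\sum_{i,j}$ runs over $S\times\mathcal L$, and constants do not depend on $\varepsilon$. Define
$$f:=\sum_{i,j}B_{ji}p_ip_j,\qquad\pi_{ij}:=\frac{B_{ji}p_ip_j}f,\qquad X:=\frac Vf,\qquad X_0:=\sum_{i,j}\pi_{ij}(e_i-e_j).$$
On $U_{S,\varepsilon}$ we have $p_i\ge1/(K\kappa)$ for $i\in S$, so $f\asymp\rho$ and $\pi_{ij}\asymp p_j/\rho$. We claim that
$$\|X-X_0\|+\|\mathrm DX-\mathrm DX_0\|\le C\varepsilon\quad\text{on }U_{S,\varepsilon}. \tag{7}$$
By (2), the polynomial $V-fX_0$ collects three kinds of terms: the pairs in $(\mathcal I\setminus S)\times\mathcal L$, the pairs in $\mathcal L\times\mathcal L$, and the corrections $(\omega_{ij}-1)p_ip_j$ on $S\times\mathcal L$. Because $A_{\mathcal I,\mathcal I}=0$, every monomial of $g$, and so of $\omega_{ij}-1$, has a factor indexed by $\mathcal L$. Hence every monomial $\mu$ of $V-fX_0$ is divisible by some $p_jp_r$ with $j\in\mathcal L$ and $r\notin S$. This gives $\mu/f\le C\varepsilon$. The gradients of the $\log p_k$ are bounded, and so are those of $\log\mu$ and $\log f$, since $f$ has positive coefficients. Thus $\|\nabla(\mu/f)\|\le C\mu/f$, which proves (7).

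**Step 3: An expanding quadratic form.** Let $P$ be the orthogonal projection onto the vectors that are supported on $S$ and sum to zero. Put
$$J:=2P-\mathrm{Id},\qquad Q(\delta):=\delta^\top J\delta=2\|P\delta\|^2-\|\delta\|^2 .$$
The probability weights $\pi_{ij}$ are proportional to $B_{ji}e^{\theta_i+\theta_j}$. Writing $m:=\sum_{i,j}\pi_{ij}(\delta_i+\delta_j)$, we therefore have
$$\mathrm DX_0\,\delta=\sum_{i,j}\pi_{ij}(\delta_i+\delta_j-m)(e_i-e_j).$$
The $S$-part of this vector sums to zero, so $J$ fixes it, while $J$ negates the $\mathcal L$-part. The result is a variance:
$$\delta^\top J\,\mathrm DX_0\,\delta=\sum_{i,j}\pi_{ij}(\delta_i+\delta_j-m)^2. \tag{8}$$
For each $j$, we have $\sum_{i\in S}(\delta_i+\delta_j-m)^2\ge\|P\delta\|^2$, because the mean minimizes squared deviations. Since $\pi_{ij}\ge cp_j/\rho$, the right side of (8) is at least $c_0\|P\delta\|^2$ for a constant $c_0>0$. Fix $\varepsilon$ so small that the bound in (7) is at most $c_0/2$. Then
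$$2\,\delta^\top J\,\mathrm DX(\theta)\,\delta\;\ge\;c_0\,Q(\delta)\qquad(\theta\in U_{S,\varepsilon},\ \delta\in\mathbb R^K). \tag{9}$$

**Step 4: At most one point on each line.** Let $\Gamma_S$ be the closed set of points whose whole forward orbit lies in $U_{S,\varepsilon}$. Along such an orbit, the clock $\tau:=\int_0^tf$ diverges, since $f\asymp\rho=\Theta(t^{-1})$. With primes denoting $d/d\tau$, the orbit solves $\theta'=X(\theta)$ for all $\tau\ge0$.

Let $\delta(\tau)$ be the difference of two such solutions. Averaging (9) over the segment joining them, which lies in $U_{S,\varepsilon}$, gives $Q(\delta)'\ge c_0Q(\delta)$. On the other hand, $Q(\delta)\le2\|P\delta\|^2$ is bounded above, because logits in $S$ differ by at most $\log\kappa$. Hence $Q(\delta(0))\le0$.

For distinct $i,k\in S$ we have $Q(e_i-e_k)=2>0$. So each line parallel to $e_i-e_k$ meets $\Gamma_S$ at most once, and $\Gamma_S$ is null by Fubini's theorem. By Step 1,
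$$\mathcal N\subseteq\bigcup_{S\subseteq\mathcal I,\ |S|\ge2}\ \bigcup_{n\in\mathbb N}\varphi_n^{-1}(\Gamma_S).$$
Diffeomorphisms preserve null sets, so $\mathcal N$ is null. □

### D.3 Proof of Theorem 4.3

Fix a trajectory and its set $S$, and keep the notation of Appendix D.2. The case $|S|=1$ was settled there, so assume $|S|\ge2$. The trajectory eventually stays in $U_{S,\varepsilon}$ for every $\varepsilon$. Hence $\tau\to\infty$, and (7) gives $\theta'=X_0(\theta)+o(1)$.

**Step 1: The target.** Let $F(\theta):=\log\sum_{i,j}B_{ji}e^{\theta_i+\theta_j}$. Its gradient is $\sum_{i,j}\pi_{ij}(e_i+e_j)$, and its Hessian form is the right side of (8). Let $H$ be the space of vectors supported on $S\cup\mathcal L$ that sum to zero on each of $S$ and $\mathcal L$. The Hessian form vanishes only when $\delta$ is constant on each of these sets, so $F$ is strictly convex on $H$. It is also coercive on $H$, since $F\ge\log b_-+\max_{i\in S}\theta_i+\max_{j\in\mathcal L}\theta_j$.

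Let $\theta^*$ be the unique minimizer of $F$ on $H$. By the AM–GM inequality, minimizing first over $\theta_{\mathcal L}$ leaves $\log|\mathcal L|+\Psi_S(\mathrm{softmax}(\theta_S))$. So $q^S=\mathrm{softmax}(\theta^*_S)$ is the unique minimizer of $\Psi_S$.

**Step 2: Convergence.** Write the orthogonal projection of $\theta$ onto $H$ as $\theta^*+y$. The weights $\pi_{ij}$ depend only on this projection. For $Q:=Q(y)=\|y_S\|^2-\|y_{\mathcal L}\|^2$, convexity gives
$$\tfrac12Q'=y^\top\nabla F(\theta^*+y)+o(1)\|y\|\;\ge\;F(\theta^*+y)-F(\theta^*)-o(1)\|y\|.$$
Fix $r>0$. By convexity and uniqueness of the minimizer, there is $c_r>0$ such that $F(\theta^*+y)-F(\theta^*)\ge c_r\|y\|$ whenever $\|y\|\ge r$. Thus, for all large $\tau$,
$$\|y\|\ge r\quad\Longrightarrow\quad Q'\ge c_rr. \tag{10}$$
In particular, $Q'\ge c_rr$ whenever $|Q|\ge r^2$. So $Q$ eventually stays above $-r^2$. It also stays below $r^2$, since otherwise it would tend to $+\infty$, whereas $y_S$ is bounded. As $r$ was arbitrary, $Q\to0$.

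Suppose that $\|y\|\ge2r$ at arbitrarily large times. Since $y'$ is bounded, each such time is followed by an interval of fixed length on which $\|y\|\ge r$. By (10), $Q$ gains a fixed amount on each interval, contradicting $Q\to0$. Hence $y\to0$. The mass outside $S$ tends to zero, so $p(t)\to q^S$. □
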